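\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage{cleveref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\dd}{\mathbin{.\,.}}
\newcommand{\M}{\mathsf M}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\bend}{bend}
\begin{document}

\title{Stable Numerical Polynomial Multiplication:\\
One-Sided Error in One Variable,\\ Newton Error in Any Fixed Number of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bui \cite{bui}, simplifying an algorithm of van der Hoeven \cite{vdh}, multiplies
univariate polynomials of degree $n$ with $p$-word floating-point coefficients in
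time $O(np\log(np))$ on the word RAM. The error is small relative to what the
product would be if the coefficients of both factors were raised to their Newton
polygons. We obtain the same running time with only one factor raised. This bound
is never weaker, and it can be stronger by a factor $2^{\Omega(n^2)}$. If one
factor has log-concave coefficient magnitudes, we match the coefficientwise error
bound of schoolbook multiplication, whatever the other factor is. It also follows
that min-plus convolution takes time $O(n\Delta\log(n\Delta))$ when just one of the
two sequences is $\Delta$-near convex.

We then extend the original, two-sided error bound to any fixed number of
variables. For dense inputs with $N$ coefficients the time is
$O(Np\log(Np))+Nw^{O(1)}$, where $w$ is the word size. All algorithms are
deterministic, and exponents and min-plus entries are assumed to fit in $O(1)$ words.
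\end{abstract}

\section{Introduction}

Fast polynomial multiplication spreads its rounding errors evenly over the output.
When the coefficients are floating-point numbers of very different sizes, the small
coefficients of the product are lost. This paper studies how much of their accuracy
can be kept without giving up speed.

Our machine is a word RAM with $w$-bit words. A \emph{$p$-word floating-point
number} has a signed integer mantissa of $p$ words and a binary exponent of $O(1)$
words. Let $\M(p)$ be the time needed to multiply $p$-word integers. One can take
$\M(p)=O(p\log p)$ \cite{furer}.

Let $a$ and $b$ have degrees $n$ and $m$, let $c=ab$, and put $N=n+m+1$. Denote by
$\hat a$ the least log-concave sequence above $|a|$, which is the sequence described
by the Newton polygon of $a$. Up to factors polynomial in $N$, the schoolbook
algorithm and the algorithms of \cite{vdh,bui} compute $c(k)$ with errors at most
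\[
  2^{-wp}\max_{i+j=k}|a(i)|\,|b(j)|
  \qquad\text{and}\qquad
  2^{-wp}\max_{i+j=k}\hat a(i)\,\hat b(j),
\]
respectively. The former takes quadratic time. The latter take time
$O(Np\log(Np))$, and their guarantee is called small \emph{relative Newton error}.
The two bounds agree when both factors are log-concave. They can be far apart when
arbitrary data is multiplied by a regular kernel, such as $(1+x)^m$, a truncated
exponential series or a sampled Gaussian.

Our first result is an algorithm that runs in time $O(\M(Np))$ and, on every input,
has error
\begin{equation}\label{eq:intro}
  O(2^{-wp})\cdot\min\Bigl(\,\max_{i+j=k}|a(i)|\,\hat b(j),\
                            \max_{i+j=k}\hat a(i)\,|b(j)|\Bigr).
\end{equation}
So one log-concave factor is enough for schoolbook accuracy. If the coefficients
are also nonnegative, every coefficient of the product has small relative error.

Our second result concerns polynomials in $d$ variables, for fixed $d$, given as
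arrays on a box with $N$ points. For a vector $R$ of positive radii let
$\|a\|_R=\max_i|a(i)|R^i$. Small relative Newton error amounts to
\begin{equation}\label{eq:allradii}
  \|\tilde c-ab\|_R\le O(2^{-wp})\,\|a\|_R\,\|b\|_R
  \qquad\text{for all $R$ simultaneously.}
\end{equation}
Kronecker substitution followed by the bound of \cite{bui} gives this only for $R$
on one curve. We obtain it for all $R$ in time $O(\M(Np))+Nw^{O(1)}$, which is
quasi-linear when $w=O(\log(Np))$. We are not aware of an earlier quasi-linear
algorithm for \eqref{eq:intro}, or for \eqref{eq:allradii} with $d\ge2$.

The univariate algorithm is described in \Cref{sec:main}. Its accuracy is
\Cref{thm:accuracy} and its running time is \Cref{thm:time}; the main new step is
\Cref{lem:two}. The multivariate result is \Cref{thm:multi} in \Cref{sec:multi},
whose proof does not use the univariate algorithm. \Cref{sec:discussion} gives
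consequences and limitations.

\section{Notation}

We mostly keep the notation of \cite{bui}. The set of integers from $i$ to $j$ is
$[i\dd j]$, and $[n]=[0\dd n]$. A \emph{box} is a product of such sets. Sums and
differences of sets are taken elementwise. The set of $p$-word floating-point
numbers is $\F$. A rational number is \emph{short} if its numerator and denominator
fit in $O(1)$ words.

Arithmetic, shifts, bitwise operations and locating the leading bit of a word take
unit time. We assume $Np\le2^{O(w)}$, so that addresses are short. As is customary,
$\M(p)/p$ is nondecreasing and $\M(2p)=O(\M(p))$. In particular
$\sum_t\M(p_t)\le\M(\sum_tp_t)$. Constants, including the exponent in $w^{O(1)}$,
may depend on the number of variables $d$.

A polynomial is identified with its array of coefficients, extended by zero. The
factors $a,b$ are nonzero and have coefficients in $\F$. Their exact product is $c$,
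and the computed one is $\tilde c$. Their exponent sequences are
\[
  f=-\lceil\log_2|a|\rceil,\qquad g=-\lceil\log_2|b|\rceil,
\]
with value $+\infty$ at zero coefficients. Thus $|a|\le2^{-f}\le2|a|$. The lower
convex hull $\breve f$ is a function of a real argument, equal to $+\infty$ outside
the convex hull of the support of $a$. Min-plus convolution is written
\[
  (f\star g)(k)=\min_{i+j=k}\bigl(f(i)+g(j)\bigr),
\]
where $i$ and $j$ are always integral. Finally, $\breve h$ is the lower convex hull
of $f\star g$. In one variable $\breve h=\breve f\star\breve g$ at the integers,
which is the definition in \cite{bui}. The main result of that paper is the bound
\begin{equation}\label{eq:bui}
  |\tilde c(k)-c(k)|\le23(m+1)\,2^{-wp-\breve h(k)}
\end{equation}
in time $O(np\log(np))$, for $m\le n$.

\section{Prior works}\label{sec:prior}

The idea of cutting a product into pieces along Newton polygons, and flattening each
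piece by rescaling the variable, is due to van der Hoeven \cite{vdh}. Bui \cite{bui}
covers the significant terms by rectangles of linear total perimeter, using the
monotone paths of Bringmann and Cassis \cite{bc}. We keep this plan. Their geometric
arguments use the convexity of both $\breve f$ and $\breve g$, so we need different
rectangles and a different way to count them.

Imbach and Moroz \cite{im} use a linear-size decomposition of the Newton polygon for
univariate evaluation and root finding. Wilson and Keich \cite{wk} use the FFT to
convolve nonnegative vectors with small relative error, to our knowledge without a
quasi-linear worst-case bound.

We use the following standard results. The last two are needed only in
\Cref{sec:multi}.
\begin{itemize}
\item Floating-point multiplication and division to $p$ words take time $O(\M(p))$.
By Kronecker substitution, two arrays of $O(p)$-word integers on a box with $L$
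points, in fixed dimension, can be convolved exactly in time $O(\M(Lp))$ \cite{bz}.
\item If $u\colon[n]\to\Q\cup\{+\infty\}$ is arbitrary, $v\colon[m]\to\Q$ is convex,
and the finite entries are short, then the SMAWK algorithm \cite{smawk} computes
$u\star v$ in time $O(n+m+1)$. See \cite[Lemma~2]{vaughn} for the treatment of
infinite entries.
\item Suppose that a nonempty polyhedron containing no line is defined by rational
inequalities of at most $s$ bits each, and is given by an exact separation oracle.
For a linear objective that is bounded on it, an optimal vertex can be found with
time and oracle calls polynomial in $s$, the dimension and the length of the
objective \cite[Theorem~6.4.9 and Section~6.5]{gls}. In fixed dimension a vertex has
$O(s)$ bits.
\item Given a Euclidean norm on $\R^d$ with rational Gram matrix, the LLL algorithm
\cite{lll} finds in polynomial time a basis $e_1,\dots,e_d$ of $\Z^d$ with
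orthogonality defect at most $2^{d(d-1)/4}$. We call it \emph{reduced}. By Cramer's
rule and Hadamard's inequality,
\begin{equation}\label{eq:lll}
  |y_r|\,\|e_r\|\le2^{d^2}\,\|y_1e_1+\dots+y_de_d\|
  \qquad(y\in\R^d,\ 1\le r\le d).
\end{equation}
\end{itemize}

\section{Related problems}

A sequence $g\colon[m]\to\Z$ is \emph{$\Delta$-near convex}, for $\Delta\ge1$, if
$g\le\breve g+\Delta$ on $[m]$. Three known cases of min-plus convolution are
relevant here.
\begin{itemize}
\item If one sequence is convex, SMAWK takes linear time.
\item If both are $\Delta$-near convex, Bringmann and Cassis \cite{bc} take time
$\widetilde O(N\Delta)$. Vaughn \cite{vaughn} simplified their proof, and Bui
\cite{bui} improved the bound to $O(N\Delta\log(N\Delta))$.
\item If one sequence has entries in $[\Delta]$, Hajiaghayi, Mittal and Seddighin
\cite[Theorem~1.2]{hms} take time $\widetilde O(N\Delta)$.
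\end{itemize}
\Cref{cor:minplus} covers all three classes of inputs. It takes time
$O(N\Delta\log(N\Delta))$ when one sequence is $\Delta$-near convex and the other is
arbitrary.

For unstructured sequences with polynomially bounded entries, Alman and Vassilevska
Williams \cite{avw} recently gave a truly subquadratic algorithm. Its exponent is
close to $2$.

\section{Linear scaling}

All numerical work is done by the following form of the scaling method of
\cite{vdh,bui}. The scale factors need only be rough approximations, provided that
the same ones are used throughout.

\begin{proposition}\label{prop:scaling}
Let $X\subset\Z^d$ be a box with $L\le2^{O(w)}$ points. Let $u,v$ be arrays over
$\F$, each supported on a translate of $X$ by a short vector. Suppose that
\[
  |u(i)|\le2^{-\alpha-\sigma\cdot i},\qquad |v(j)|\le2^{-\beta-\sigma\cdot j},
\]
where $\alpha$, $\beta$ and the entries of $\sigma$ are short rationals. For a
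positive integer $q=O(wp)$, all coefficients $(uv)(k)$ can be computed with error at
most $2^{-q-\alpha-\beta-\sigma\cdot k}$ in total time $O(\M(Lp))$.
\end{proposition}

\begin{proof}
Translate both arrays so that $X$ has its lowest corner at $0$, adjusting $\alpha$
and $\beta$. Round $\alpha$ and $\beta$ down to integers, which changes the error
bound by a factor of at most $4$.

Compute $O(1)$-word floating-point numbers $\rho_r$ with
$|\log_2\rho_r-\sigma_r|\le1/(2dL)$. The integer part of $\sigma_r$ goes into the
exponent. For the fractional part, $O(\log2L)$ terms of the series for $\ln2$ and
$\exp$ suffice, at unit cost each. Put $\chi(k)=\prod_r\rho_r^{k_r}$. Then
$\chi(i+j)=\chi(i)\chi(j)$ exactly, and $\chi(k)2^{-\sigma\cdot k}\in[\frac12,2]$
on $X+X$. Hence $\bar u(i)=2^\alpha\chi(i)u(i)$ and $\bar v(j)=2^\beta\chi(j)v(j)$
have modulus at most $2$, and
\[
  (\bar u\bar v)(k)=2^{\alpha+\beta}\chi(k)\,(uv)(k),
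  \qquad |(\bar u\bar v)(k)|\le4L .
\]

Let $t=q+\lceil\log_2L\rceil+C$ for a constant $C$. Tabulate $\chi$ on $X+X$ to
relative error $2^{-t}$ by successive multiplications with $O(\log2L)$ guard bits.
Approximate $\bar u$ and $\bar v$ within $O(2^{-t})$ by integer multiples of
$2^{-t}$, and convolve these exactly. The result is within $O(L2^{-t})$ of
$\bar u\bar v$. Dividing by $2^{\alpha+\beta}\chi(k)$ to $t$ bits gives $(uv)(k)$
within $O(L2^{-t})\,2^{-\alpha-\beta-\sigma\cdot k}$, which is enough for large $C$.
We used one integer convolution and $O(L)$ operations on $O(p)$-word numbers.
\end{proof}

\section{The main algorithm}\label{sec:main}

\subsection{Overview}

In this section and the next, $d=1$. We make no assumption on which of $n,m$ is
larger. The error will be measured against $2^{-T}$, where
\[
  T=f\star\breve g .
\]

Removing zeros at the ends, we may assume that $a(0),a(n),b(0),b(m)$ are nonzero.
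Next, cut $a$ at every run of more than $m$ zeros. The products of the pieces with
$b$ occupy disjoint ranges of indices, and on each range $T$ depends only on the
corresponding piece. Between the ranges $T=+\infty$ and $c=0$, and we output zero.
The ranges have total length at most $N$, so the pieces can be treated separately.
From now on, $T$ is finite on $[n+m]$.

We cannot replace $f$ by $\breve f$, because that would lower $T$. Instead we lower
$f$ as far as possible while keeping $T$ fixed. In optimal transport this operation
is known as the $c$-transform \cite{villani}.

\begin{definition}
Let $\delta=wp+\lceil\log_2(m+1)\rceil+2$. For $i\in[n]$ and $k\in[n+m]$ put
\[
  \psi(i)=\max_{j\in[m]}\bigl(T(i+j)-\breve g(j)\bigr),\qquad
  D(i,k)=\psi(i)+\breve g(k-i)-T(k).
\]
Let $E$ be the set of pairs $(i,k)$ with $D(i,k)\le\delta$. We call $i$ the column
and $k$ the row of a pair.
\end{definition}

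The definition of $T$ gives $\psi\le f$. Consequently
\begin{equation}\label{eq:omit}
  |a(i)b(k-i)|\le2^{-\delta-T(k)}\qquad\text{if }(i,k)\notin E .
\end{equation}
The definition of $\psi$ shows that $D\ge0$ and that $D$ has a zero in every column.
It also has a zero in every row $k$, at an index $i$ attaining $T(k)$, because
$\psi(i)\le f(i)$. For $i\le i'$ and $k\le k'$, convexity of $\breve g$ gives the
Monge inequality
\begin{equation}\label{eq:monge}
  D(i,k)+D(i',k')\le D(i',k)+D(i,k'),
\end{equation}
in which infinite values are allowed. These facts yield an analogue of the monotone
paths of \cite{bc}.

\begin{lemma}\label{lem:stair}
Row $k$ of $E$ is a nonempty interval $[i_k^-\dd i_k^+]$, and both endpoints are
nondecreasing in $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:monge}, if one of $(i',k),(i,k')$ is a zero of $D$ and the other lies
in $E$, then both $(i,k)$ and $(i',k')$ lie in $E$. We apply this rule repeatedly.

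Let $i_1<i<i_2$ with $(i_1,k),(i_2,k)\in E$, and let $(i,k^*)$ be a zero. Pair this
zero with $(i_1,k)$ if $k^*\le k$, and with $(i_2,k)$ otherwise. In both cases
$(i,k)\in E$. So rows are intervals.

Now let $k<k'$. If $i_{k'}^-<i_k^-$, pairing $(i_{k'}^-,k')$ with a zero in row $k$
gives $(i_{k'}^-,k)\in E$, a contradiction. If $i_k^+>i_{k'}^+$, pairing $(i_k^+,k)$
with a zero in row $k'$ gives $(i_k^+,k')\in E$, again a contradiction.
\end{proof}

We will cut $E$ into diagonal strips on which $\breve g$ is almost affine, and cover
each strip by rectangles to which \Cref{prop:scaling} applies.

\subsection{Applying linear scaling to a block}

For $0\le x\le y\le m$ define
\[
  \bend(x,y)=\breve g(x)+\breve g(y)-2\breve g\Bigl(\frac{x+y}2\Bigr).
\]
The slope of $\breve g$ is nondecreasing, so enlarging $[x,y]$ cannot decrease
$\bend(x,y)$.

Partition $[m]$ from left to right into intervals $J_r=[x_r\dd y_r]$, each time
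taking $y_r$ maximal subject to $\bend(x_r,y_r)\le2\delta$. Unless $J_r$ is the last
interval,
\begin{equation}\label{eq:maximal}
  \bend(x_r,x_{r+1})>2\delta .
\end{equation}
On $[x_r,y_r]$, the chord of $\breve g$ minus $\breve g$ is concave and nonnegative.
It is therefore at most twice its value at the midpoint, that is, at most
$\bend(x_r,y_r)$. Lowering the chord by $2\delta$ gives short rationals
$\sigma_r,\beta_r$ with
\begin{equation}\label{eq:affine}
  0\le\breve g(j)-\sigma_rj-\beta_r\le2\delta\qquad(j\in J_r).
\end{equation}
If $J_r$ is a single point we take $\sigma_r=0$. The $r$-th \emph{strip} is
\[
  E_r=\{(i,k)\in E: k-i\in J_r\}.
\]

\begin{definition}
A rectangle $I\times K=[i^-\dd i^+]\times[k^-\dd k^+]$ is an \emph{$r$-block} if,
for some $i^*\in I$, the three segments
\[
  [i^-\dd i^*]\times\{k^-\},\qquad\{i^*\}\times K,\qquad[i^*\dd i^+]\times\{k^+\}
\]
lie in $E_r$. Their union is the \emph{spine} of the block.
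\end{definition}

Nothing is required away from the spine. Unlike in \cite{bc,bui}, the function $D$
may be large, or even infinite, at two corners of the rectangle.

\begin{proposition}\label{prop:block}
Let $I\times K$ be an $r$-block. The sums
\[
  \sum_{i\in I,\ k-i\in J_r}a(i)\,b(k-i)\qquad(k\in K)
\]
can be computed with errors at most $2^{-\delta-T(k)}$ in total time
$O(\M(|I+K|\,p))$.
\end{proposition}

\begin{proof}
Put $\psi_0(i)=\psi(i)-\sigma_ri$ and $T_0(k)=T(k)-\sigma_rk-\beta_r$. For
$(i,k)\in E_r$, \eqref{eq:affine} and $0\le D(i,k)\le\delta$ give
\[
  -2\delta\le\psi_0(i)-T_0(k)\le\delta .
\]
Take any $i\in I$ and $k\in K$. For some $k'\in\{k^-,k^+\}$, the points $(i,k')$,
$(i^*,k')$ and $(i^*,k)$ all lie on the spine. Therefore
\[
  \psi_0(i)\ge T_0(k')-2\delta\ge\psi_0(i^*)-3\delta\ge T_0(k)-5\delta .
\]
With $\alpha=\min_I\psi_0$, this says that
$\alpha+\beta_r+\sigma_rk\ge T(k)-5\delta$ for all $k\in K$. Moreover
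$|a(i)|\le2^{-\alpha-\sigma_ri}$ on $I$, and $|b(j)|\le2^{-\beta_r-\sigma_rj}$ on
$J_r$. Apply \Cref{prop:scaling} with $q=6\delta$ to the restrictions of $a$ to $I$
and of $b$ to $J_r\cap(K-I)$. Both have length at most $|I+K|$.
\end{proof}

\subsection{The algorithm}

Row $k$ of the strip $E_r$ is the possibly empty interval $[s_r(k)\dd t_r(k)]$, where
\[
  s_r(k)=\max(i_k^-,\,k-y_r),\qquad t_r(k)=\min(i_k^+,\,k-x_r).
\]
By \Cref{lem:stair}, $s_r$ and $t_r$ are nondecreasing. The algorithm has three
steps.

\begin{enumerate}
\item Compute $\breve g$, $T$, $\psi$, the endpoints $i_k^\pm$ and the intervals
$J_r$. List the nonempty rows of each strip.
\item For each $r$, repeat the following until all nonempty rows of $E_r$ are used.
Let $k^-$ be the first unused nonempty row, and let $i^*=t_r(k^-)$. Let $k^+$ be the
last row with $s_r(k^+)\le i^*$. Create the rectangle
\[
  I\times K=[s_r(k^-)\dd t_r(k^+)]\times[k^-\dd k^+],
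\]
and declare the rows in $K$ used for this $r$.
\item Apply \Cref{prop:block} to each rectangle. Round its contribution to
coefficient $k$ to a multiple of $2^{-\lceil T(k)\rceil-\delta}$. Let $\tilde c(k)$
be the exact sum of these rounded contributions.
\end{enumerate}

In step~2 we have $s_r(k)\le i^*\le t_r(k)$ for every $k\in K$. So the rectangle is
an $r$-block. By monotonicity it contains all points of $E_r$ in the rows $K$.

\begin{theorem}\label{thm:accuracy}
For all $a\colon[n]\to\F$ and $b\colon[m]\to\F$, the algorithm returns
$(p+O(1))$-word floating-point numbers $\tilde c(k)$ such that
\[
  |\tilde c(k)-c(k)|\le2^{-wp-(f\star\breve g)(k)}\qquad(k\in[n+m]).
\]
With a second run in which $a$ and $b$ are exchanged, $f\star\breve g$ can be
replaced by $\max(f\star\breve g,\ \breve f\star g)$.
\end{theorem}

\begin{proof}
Fix $k$. For each $r$, at most one $r$-block contains row $k$. The $J_r$ are
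disjoint, so no term $a(i)b(k-i)$ is counted twice, and at most $m+1$ blocks
contribute. Every term with $(i,k)\in E$ is counted.

There are at most $m+1$ omitted terms, $m+1$ errors from \Cref{prop:block}, and
$m+1$ roundings in step~3. Each is at most $2^{-\delta-T(k)}$, by \eqref{eq:omit} in
the first case. Their sum is at most $3(m+1)2^{-\delta-T(k)}\le2^{-wp-T(k)}$.

All partial sums in step~3 have modulus at most $(m+2)2^{-T(k)}$. They therefore
need $\delta+O(\log(m+2))=wp+O(w)$ bits. For the last assertion, keep for each $k$
the output of the run with the larger value of $T(k)$.
\end{proof}

This is the bound \eqref{eq:intro}.

\section{Time complexity of the main algorithm}

A row or a column of $E$ can pass through every strip, so we cannot charge the cost
of a block to its rows or columns. We charge it to the values of $i+k$. This is
Minty's parametrization of a monotone relation \cite{minty}.

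\begin{lemma}\label{lem:two}
For each integer $s$, the line $i+k=s$ meets at most two strips.
\end{lemma}

\begin{proof}
Let $(i,k)\in E_r$ and $(i',k')\in E_{r'}$ lie on the line, with $r<r'$. Put $j=k-i$
and $j'=k'-i'$. Since $i+k=i'+k'$,
\[
  k-i'=k'-i=\frac{j+j'}2 .
\]
In the following expression the values of $\psi$ and $T$ cancel:
\[
  D(i,k)+D(i',k')-D(i',k)-D(i,k')=\bend(j,j').
\]
The left side is at most $2\delta$. If $r'\ge r+2$, then $[j,j']$ contains
$[x_{r+1},x_{r+2}]$, and the right side exceeds $2\delta$ by \eqref{eq:maximal}.
Hence $r'=r+1$.
\end{proof}

\begin{proposition}\label{prop:total}
The blocks created in step~2 satisfy $\sum|I+K|\le4(2n+m+1)$.
\end{proposition}

\begin{proof}
Let $S_r=\{i+k:(i,k)\in E_r\}\subseteq[2n+m]$. Along the spine of an $r$-block,
$i+k$ takes every value in $I+K$. Thus $I+K\subseteq S_r$.

Number the $r$-blocks in order of creation, and mark their data with subscripts. If
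$q'\ge q+2$, then
\[
  \max I_q=t_r(k_q^+)\le t_r(k_{q+1}^-)=i_{q+1}^*<s_r(k_{q'}^-)=\min I_{q'},
\]
where the strict inequality follows from the choice of $k_{q+1}^+$. Also
$\max K_q<\min K_{q'}$. So $I_q+K_q$ and $I_{q'}+K_{q'}$ are disjoint, and the
$r$-blocks contribute at most $2|S_r|$ to the sum. Finally,
$\sum_r|S_r|\le2(2n+m+1)$ by \Cref{lem:two}.
\end{proof}

\begin{theorem}\label{thm:time}
The algorithm runs in deterministic time $O(\M(Np))$, where $N=n+m+1$. In particular
it runs in time $O(Np\log(Np))$.
\end{theorem}

\begin{proof}
Reading off $f$ and $g$ takes time $O(Np)$. Linear scans give $\breve g$ and the
intervals $J_r$. One call to SMAWK gives $T$. A second call, on $-T$ and the
reversal of $\breve g$, gives $-\psi$. Every finite value of $T$, $\psi$ or $D$ is an
integer plus a signed sum of $O(1)$ values of $\breve g$, so it is short.

By \Cref{lem:stair}, we find $i_k^-$ by advancing from $i_{k-1}^-$ until we enter
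$E$. We find $i_k^+$ by advancing from $\max(i_k^-,i_{k-1}^+)$ as long as we stay in
$E$. This takes time $O(N)$ in total.

Row $k$ meets exactly the strips whose intervals $J_r$ meet
$[k-i_k^+\dd k-i_k^-]$. They can be listed in constant time each, using a table of
the interval containing each $j$. The number of nonempty rows over all strips is
$\sum|K|$, which is $O(N)$ by \Cref{prop:total}. Step~2 is one pass over these
lists. Step~3 costs $\sum O(\M(|I+K|\,p))=O(\M(Np))$, again by \Cref{prop:total}.
\end{proof}

\section{Several variables}\label{sec:multi}

\subsection{Overview}

\begin{theorem}\label{thm:multi}
Fix $d$. Let $\Omega=[n_1]\times\dots\times[n_d]$ have $N$ points, and let
$a,b\colon\Omega\to\F$. In deterministic time $O(\M(Np))+Nw^{O(1)}$ one can compute
$O(p)$-word floating-point numbers $\tilde c(k)$ such that
\[
  |\tilde c(k)-c(k)|\le2^{-wp-\breve h(k)}\qquad(k\in\Omega+\Omega).
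\]
\end{theorem}

We may assume that every $n_r\ge1$. Let $A,B$ be the supports of $a,b$. In this
section $\delta=wp+\lceil\log_2N\rceil+1$. For a slope $\tau\in\R^d$ put
\[
  \mu_f(\tau)=\min_{i\in A}\bigl(f(i)-\tau\cdot i\bigr),
\]
define $\mu_g$ in the same way, and let
\begin{equation}\label{eq:ell}
  \ell_\tau(x)=\tau\cdot x+\mu_f(\tau)+\mu_g(\tau)
  =\min_{y\in A+B}\bigl((f\star g)(y)+\tau\cdot(x-y)\bigr).
\end{equation}
This is the highest affine function of slope $\tau$ below $f\star g$, so
$\breve h=\sup_\tau\ell_\tau$. For $R=(2^{\tau_1},\dots,2^{\tau_d})$ we have
$2^{-\mu_f(\tau)}\le2\|a\|_R$. Hence \Cref{thm:multi} implies \eqref{eq:allradii}
with constant $4$.

One slope can serve all outputs at which $\ell_\tau$ is within $O(\delta)$ of
$\breve h$. We must cover the outputs by such sets with small total size, and there
is no longer an order in which to sweep. We adapt the economic cap covering of
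convex geometry \cite{elr,bl}: each set is charged to a core of comparable size, and
the cores are disjoint. The sets can be thin and oblique. We therefore count lattice
points instead of volume, and multiply in a reduced basis, as in discrete versions
of John's theorem \cite{tv}.

It is convenient to bound the slopes. Let $U\ge1$ bound the finite values of $|f|$
and $|g|$, and put
\[
  \Lambda=2(d+1)!\,(2N)^dU,\qquad Q=[-\Lambda-\delta,\ \Lambda+\delta]^d .
\]
For $\tau\in Q$ and $x\in\R^d$ define
\[
  H(x)=\max_{\tau'\in Q}\ell_{\tau'}(x),\qquad G(\tau,x)=H(x)-\ell_\tau(x).
\]
The gap $G$ is nonnegative and convex in $\tau$. For $k\in A+B$, the slopes that
serve $k$ well form the polytope
\[
  W_k=\{\tau\in Q:G(\tau,k)\le\delta\}.
\]

\subsection{Technical lemmas}

\begin{lemma}\label{lem:slopes}
Let $k\in A+B$. Then $H(k)=\breve h(k)$. Moreover, for each $r$, the polytope $W_k$
contains a segment of length $\delta/n_r$ parallel to the $r$-th axis. In particular
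it is full-dimensional.
\end{lemma}

\begin{proof}
The value $\breve h(k)$ is the maximum of $\tau\cdot k+t$ subject to
$\tau\cdot y+t\le(f\star g)(y)$ for $y\in A+B$. This linear program has integer data
and a finite optimum. By Cramer's rule it has an optimal solution with
$\|\tau\|_\infty\le\Lambda$, so $H(k)=\breve h(k)$. Changing the $r$-th coordinate
of this $\tau$ by at most $\delta/(2n_r)$ keeps it in $Q$. By \eqref{eq:ell}, it
changes $\ell_\tau(k)$ by at most $\delta$.
\end{proof}

The next lemma is the usual rounding of a polytope by a simplex; compare
\cite{lenstra}.

\begin{lemma}\label{lem:simplex}
Let $\Pi\subset\R^d$ be a full-dimensional polytope and let $z_0\in\Pi$. With $2d$
linear optimizations over $\Pi$ one finds vertices $z_1,\dots,z_d$ such that
$z_0,\dots,z_d$ are affinely independent and every point of $\Pi$ has the form
$z_0+\sum_r\lambda_r(z_r-z_0)$ with $\sum_r|\lambda_r|\le2^d$.
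\end{lemma}

\begin{proof}
For $r=1,\dots,d$, take a nonzero linear form $u_r$ that vanishes on $z_s-z_0$ for
$s<r$, and let $z_r$ maximize $|u_r(z-z_0)|$ over $z\in\Pi$. The maximum is
positive, which gives independence. If $z_0+\sum_s\lambda_s(z_s-z_0)\in\Pi$, then
applying $u_r$ gives $|\lambda_r|\le1+\sum_{s>r}|\lambda_s|$. Hence
$|\lambda_r|\le2^{d-r}$.
\end{proof}

\begin{definition}\label{def:core}
Let $k\in A+B$. Apply \Cref{lem:simplex} to $W_k$, starting from a slope $z_0$ with
$G(z_0,k)=0$. Define a slope $\sigma_k\in W_k$ and a Euclidean norm by
\[
  \sigma_k=\frac{z_0+\dots+z_d}{d+1},\qquad
  \|v\|_k^2=\frac1{\delta^2}\sum_{r=0}^d\bigl((z_r-\sigma_k)\cdot v\bigr)^2 .
\]
The \emph{core} of $k$ is the set of $x\in\Z^d$ with $\|x-k\|_k\le2^{-d-2}$.
\end{definition}

\begin{lemma}\label{lem:core}
Let $k\in A+B$, $x\in\R^d$ and $v=x-k$.
\begin{enumerate}
\item[(a)] If $G(\sigma_k,x)\le7\delta$, then $\|v\|_k\le8(d+1)^2$.
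\item[(b)] If $\|v\|_k\le2^{-d-2}$, then $|v_r|\le n_r$ for every $r$, and for every
$\tau\in Q$,
\[
  \tfrac12G(\tau,k)-\tfrac12\delta\le G(\tau,x)\le\tfrac32G(\tau,k)+\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0\le r\le d$, the definition of $G$ gives
\[
  (z_r-\sigma_k)\cdot v=G(\sigma_k,x)+G(z_r,k)-G(\sigma_k,k)-G(z_r,x)\le8\delta .
\]
These $d+1$ numbers sum to zero, so each has modulus at most $8d\delta$.

(b) By \Cref{lem:simplex}, every $\tau\in W_k$ satisfies
\[
  |(\tau-z_0)\cdot v|\le2^{d+1}\delta\,\|v\|_k\le\delta/2 .
\]
Using this at the two ends of the segment in \Cref{lem:slopes} gives $|v_r|\le n_r$.

Now let $\tau\in Q$ and $\lambda=\delta/\max(\delta,G(\tau,k))$. By convexity,
$z_0+\lambda(\tau-z_0)\in W_k$. Hence
\begin{equation}\label{eq:tilt}
  |(\tau-z_0)\cdot v|\le\tfrac12\bigl(\delta+G(\tau,k)\bigr).
\end{equation}
It follows that
$\ell_\tau(x)-\ell_{z_0}(x)=(\tau-z_0)\cdot v-G(\tau,k)\le\delta/2$. This holds for
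all $\tau\in Q$, so $0\le G(z_0,x)\le\delta/2$. Substitute this and \eqref{eq:tilt}
into the identity
\[
  G(\tau,x)=G(z_0,x)+G(\tau,k)-(\tau-z_0)\cdot v. \qedhere
\]
\end{proof}

To compute $\sigma_k$ we need to evaluate $\mu_f$ and $\mu_g$ without reading the
whole input each time. We do so by convex integer minimization. The following is
Lenstra's method \cite{lenstra} combined with subgradient cuts; see also \cite{oww}.
We include a proof because our function can be read only at integer points.

\begin{lemma}\label{lem:integer}
Fix $d$. Let $X\ne\emptyset$ be the set of integer points of a polytope
$\Pi\subset\R^d$ given by rational inequalities. Suppose that for each $x\in X$ we
can look up $\Phi(x)\in\Q$ and $\gamma_x\in\Q^d$, of at most $s$ bits, such that
$\Phi(y)\ge\Phi(x)+\gamma_x\cdot(y-x)$ for all $y\in X$. Then a minimizer of $\Phi$
on $X$ can be found in time polynomial in $s$ and the encoding length of $\Pi$.
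\end{lemma}

\begin{proof}
We use induction on $d$, allowing the answer ``empty'' in subproblems. The case
$d=0$ is trivial. The integer points of a rational hyperplane, if there are any, can
be parametrized by $\Z^{d-1}$ in polynomial time. So induction handles every
hyperplane section, and in particular every $\Pi$ that is not full-dimensional.

Otherwise apply \Cref{lem:simplex}, starting from a vertex. Let $z$ be the centroid
of the simplex, and use the norm in which the vectors $z_r-z_0$ are orthonormal.
Then $\Pi$ lies between two balls about $z$ whose radii $\kappa<\kappa'$ are
positive rationals depending only on $d$. Compute a reduced basis $e_1,\dots,e_d$.

If some $\|e_r\|>\kappa/d$, then by \eqref{eq:lll} the $r$-th coordinate in this
basis takes $O(1)$ integer values on $\Pi$. We finish by induction on the
corresponding hyperplanes.

If all $\|e_r\|\le\kappa/d$, rounding the coordinates of $z$ gives an integer point
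$x$ with $\|x-z\|\le\kappa/2$. Record $x$. If $\gamma_x=0$, stop. Otherwise
intersect $\Pi$ with the halfspace $\gamma_x\cdot(y-x)\le0$ and start again. No
discarded point is better than $x$. The cut removes half of the ball of radius
$\kappa/2$ about $x$, and hence a constant fraction of the volume.

Whenever a cut is made, $\Pi$ contains $z+\sum_r[-\frac12,\frac12]e_r$, which has
volume $1$. So there are polynomially many cuts. The length of each depends only on
$s$ and on the original polytope. Return the best point found.
\end{proof}

\begin{lemma}\label{lem:oracle}
After preprocessing in time $Nw^{O(1)}$, the following query can be answered in time
polynomial in $w$ and the length of the query. Given a rational $\sigma\in Q$,
return $\mu_f(\sigma)$ and a point $x_f\in\Omega$ such that
\begin{equation}\label{eq:super}
  \mu_f(\tau)+\tau\cdot x_f\le\mu_f(\sigma)+\sigma\cdot x_f
  \qquad\text{for all }\tau\in Q .
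\end{equation}
The same holds for $g$.
\end{lemma}

\begin{proof}
For each $x\in\Omega$ we store
$F(x)=\max_{\tau\in Q}(\mu_f(\tau)+\tau\cdot x)$ and a short maximizer $\tau_x$.

This table suffices. The function $\Phi(x)=F(x)-\sigma\cdot x$ satisfies the
hypothesis of \Cref{lem:integer} with $\gamma_x=\tau_x-\sigma$. We have
$\Phi\ge\mu_f(\sigma)$. Since $F\le f$, equality holds at an index attaining
$\mu_f(\sigma)$. So the minimum of $\Phi$ is $\mu_f(\sigma)$, and every minimizer
satisfies \eqref{eq:super}.

We build the table recursively, keeping $Q$ fixed. A box with one point is trivial.
Split a larger box in half along a longest side, and build the tables of both
halves, ignoring a half on which $f$ is identically infinite. A query for the whole
box can now be answered by asking both halves and keeping the answer with the
smaller value. By \eqref{eq:super}, this is a separation oracle for
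\[
  \{(\tau,t):\tau\in Q,\ t\le\mu_f(\tau)\},
\]
a polyhedron defined by $O(w)$-bit inequalities. Maximizing $t+\tau\cdot x$ over it
gives the entry for $x$ in time $w^{O(1)}$. The entry comes from a vertex, so it is
short at every depth of the recursion. Later queries to this box read only its own
table. There are $O(\log N)$ levels, with at most $N$ entries each.
\end{proof}

Adding \eqref{eq:super} for $f$ and $g$ gives
\[
  \ell_\tau(k)\le\ell_\sigma(k)+(\tau-\sigma)\cdot(k-x_f-x_g)\qquad(\tau\in Q).
\]
This provides separation oracles for $\{(\tau,t):\tau\in Q,\ t\le\ell_\tau(k)\}$ and
for $W_k$. By \eqref{eq:ell}, both are defined by $O(w)$-bit inequalities. Thus, for
each $k\in A+B$, we can compute $H(k)$ and the data of \Cref{def:core} in time
$w^{O(1)}$, and all these numbers are short.

\subsection{The algorithm}

Find $A+B$ by convolving the indicator arrays of $A$ and $B$. Compute $H$ on $A+B$,
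and initialize $\tilde c$ to zero. Go through the points $k\in A+B$ in any order. If
$k$ has not yet been assigned, call it a \emph{centre} and do the following, with
$\sigma=\sigma_k$.

\begin{enumerate}
\item Compute a basis $e_1,\dots,e_d$ that is reduced for $\|\cdot\|_k$, and let
\[
  \Gamma_k=\Bigl\{\sum_ry_re_r:\ y_r\in\Z,\ |y_r|\,\|e_r\|_k\le2^{d^2+3}(d+1)^2\Bigr\}.
\]
\item Assign to $k$ all unassigned points $k'\in(A+B)\cap(k+\Gamma_k)$ with
$G(\sigma,k')\le6\delta$.
\item Obtain $x_f$ and $x_g$ from \Cref{lem:oracle} at $\sigma$. Multiply the
restriction of $a$ to $k-x_g+\Gamma_k$ by the restriction of $b$ to
$k-x_f+\Gamma_k$, using \Cref{prop:scaling} in the coordinates $y_r$ with
$q=7\delta$. Copy the result into $\tilde c$ at the points assigned to $k$.
\end{enumerate}

\begin{proof}[Proof of \Cref{thm:multi}]
Let $k$ be a centre. By \Cref{lem:core}(a) and \eqref{eq:lll},
\begin{equation}\label{eq:inside}
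  x\in\Z^d\text{ and }G(\sigma,x)\le7\delta
  \quad\Longrightarrow\quad x\in k+\Gamma_k .
\end{equation}
In particular, after step~2 every $k'\in A+B$ with $G(\sigma,k')\le6\delta$ has been
assigned, including $k$ itself.

\emph{Accuracy.} Outside $A+B$ the output is exactly zero. Let $k'$ be assigned to
$k$. Then $\ell_\sigma(k')\ge\breve h(k')-6\delta$ by \Cref{lem:slopes}. For all
indices,
\[
  |a(i)|\le2^{-\mu_f(\sigma)-\sigma\cdot i},\qquad
  |b(j)|\le2^{-\mu_g(\sigma)-\sigma\cdot j}.
\]
In the coordinates $y_r$, these are the hypotheses of \Cref{prop:scaling} with
slopes $\sigma\cdot e_r$. So the numerical error at $k'$ is at most
$2^{-7\delta-\ell_\sigma(k')}\le2^{-\delta-\breve h(k')}$.

To bound the omitted terms, suppose that
$f(i)-\sigma\cdot i\le\mu_f(\sigma)+7\delta$. For every $\tau\in Q$,
\eqref{eq:super} gives
\[
  \ell_\tau(i+x_g)\le f(i)+\mu_g(\sigma)+\sigma\cdot x_g
  \le\ell_\sigma(i+x_g)+7\delta .
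\]
So $G(\sigma,i+x_g)\le7\delta$, and $i\in k-x_g+\Gamma_k$ by \eqref{eq:inside}. The
same argument applies to $g$. Hence every pair with $i+j=k'$ that is left out in
step~3 satisfies
\[
  f(i)+g(j)>\ell_\sigma(k')+7\delta\ge\breve h(k')+\delta .
\]
There are at most $N$ such pairs. The total error is at most
$(N+1)2^{-\delta-\breve h(k')}\le2^{-wp-\breve h(k')}$.

\emph{Time.} The cores of different centres are disjoint. Indeed, suppose that $x$
lies in the cores of $k$ and of a later centre $k'$. \Cref{lem:core}(b) at $k$ gives
$G(\sigma_k,x)\le\frac52\delta$. The same lemma at $k'$ then gives
\[
  G(\sigma_k,k')\le2G(\sigma_k,x)+\delta\le6\delta ,
\]
so $k'$ had already been assigned, a contradiction. By \Cref{lem:core}(b), all cores
lie in $\prod_r[-n_r\dd3n_r]$, which has at most $4^dN$ points.

The core of $k$ contains every point $k+\sum_ry_re_r$ with $y_r\in\Z$ and
$|y_r|\,\|e_r\|_k\le2^{-d-2}/d$. Enlarging an interval centred at $0$ by a constant
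factor increases its number of integers by at most a constant factor. Hence
$|\Gamma_k|$ is at most a constant times the size of the core, and
\[
  \sum_{k\text{ a centre}}|\Gamma_k|=O(N).
\]

A basis vector that actually occurs in $\Gamma_k$ has $\|e_r\|_k=O(1)$. Its
coordinates are then $O(N)$, by \Cref{lem:core}(b) and homogeneity. So all indices
and slopes in steps~2 and~3 are short. A centre therefore costs
$w^{O(1)}+O(\M(|\Gamma_k|\,p))$. There are $O(N)$ centres, and the preprocessing
costs $O(\M(N))+Nw^{O(1)}$. Summing proves the theorem.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with relative Newton error}

We return to one variable. Since $f\ge\breve f$, we have $T\ge\breve h$. Rounding the
output of \Cref{thm:accuracy} to $p$ words, with relative error at most $2^{1-wp}$,
leaves an error of at most $(2m+5)2^{-wp-T(k)}$. So
\Cref{thm:accuracy,thm:time} imply \eqref{eq:bui} within the same time bound. The
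improvement can be large.

\begin{example}
Let $n=m$ be even and positive, $a(i)=2^{-2i(n-i)}$ and $b(j)=2^{j(n-j)}$. Then
$c(n)=\sum_i2^{-i(n-i)}$ lies between $2$ and $3$. Here $\breve f=0$ and
$\breve g=g$ on $[n]$, so $\breve h(n)=-n^2/4$, whereas $T(n)=0$. The bound
\eqref{eq:bui} guarantees no correct digit of $c(n)$ unless $wp>n^2/4$.
\Cref{thm:accuracy} gives relative error at most $2^{-wp}$ for every $p$.
\end{example}

\begin{corollary}\label{cor:school}
Let $a\colon[n]\to\F$ be arbitrary, and let $b\colon[m]\to\F\setminus\{0\}$ have a
$\Delta$-near convex exponent sequence. In time
$O\bigl(\M(N(p+\lceil\Delta/w\rceil))\bigr)$ one can compute $\tilde c$ with
\[
  |\tilde c(k)-c(k)|\le2^{-wp}\max_{i+j=k}|a(i)b(j)|\qquad\text{for all }k .
\]
If $|b|$ is log-concave, one can take $\Delta=1$. If $a,b\ge0$, every coefficient
has relative error at most $2^{-wp}$.
\end{corollary}

\begin{proof}
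We have $T\ge f\star g-\Delta$, so
$2^{-T(k)}\le2^{\Delta+2}\max_{i+j=k}|a(i)b(j)|$. Run the algorithm with
$p+\lceil(\Delta+2)/w\rceil$ words. If $|b|$ is log-concave, then $-\log_2|b|-1$ is
convex and lies between $g-1$ and $g$. If $a,b\ge0$, the maximum is at most $c(k)$.
\end{proof}

\begin{corollary}\label{cor:minplus}
Let $f\colon[n]\to\Z\cup\{+\infty\}$ be arbitrary and let $g\colon[m]\to\Z$ be
$\Delta$-near convex, with all finite entries short. Then $f\star g$ can be computed
exactly in deterministic time $O(\M(N\Delta))=O(N\Delta\log(N\Delta))$.
\end{corollary}

\begin{proof}
Put $h=f\star g$ and $\theta=\lceil\log_2(m+1)\rceil+2=O(w)$. Apply
\Cref{cor:school} to $a=2^{-\theta f}$ and $b=2^{-\theta g}$, with $p=1$ and with
$\theta\Delta$ in place of $\Delta$. The output satisfies
\[
  \tfrac12\,2^{-\theta h(k)}\le\tilde c(k)\le\bigl(m+\tfrac32\bigr)2^{-\theta h(k)}.
\]
Since $2^\theta\ge4(m+1)$, these intervals are disjoint for different values of
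$h(k)\in\Z\cup\{+\infty\}$. So $h(k)$ can be read off from $\tilde c(k)$.
\end{proof}

\subsection{Limits of the results}

The running time in \Cref{thm:time} cannot be improved without also speeding up
integer multiplication. To see this, cut two $Np$-word integers into $N$ digits of
$p$ words each, and multiply the digit polynomials with precision $2p+2$. Then
$T\ge-2wp$, so every error is below $\frac12$, and rounding recovers the exact
product.

Removing the remaining convex hull from \Cref{thm:accuracy} would, by the proof of
\Cref{cor:minplus}, solve general min-plus convolution in time $O(\M(N))$. This
obstruction was noted in \cite{bui}, and such a bound is far beyond \cite{avw}.

Like \eqref{eq:bui}, our bounds ignore cancellation in the product. They are not
relative to the Newton polygon of $c$ itself, the normalization in \cite{vdh} that
is discussed in \cite{bui}. In several variables we have proved only the two-sided
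bound, for dense inputs and fixed $d$, and with the additive cost $Nw^{O(1)}$.

\end{document}
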